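# Subspace Selection without a Margin: Minimax Bounds for Equivalence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's generalization bound for the selection of a $d$-dimensional subspace of a Hilbert space has a complexity term of order $d/\gamma^2$, which diverges as the margin $\gamma$ vanishes. We determine how far this can be improved when the equivalence constraints come from $m$ labelled examples of a single task. Suppose that some projection has margin error at most $\epsilon$. For large $d$, small margins and a fixed small distance threshold, the minimax risk in deciding whether two new inputs have equal labels is of order
$$\min\left\{1,\ \epsilon+\frac{d}{\gamma^2m},\ \sqrt{d\epsilon}+\frac{d^2}{m}\right\}.$$
Learning is therefore possible in infinite dimensions without any margin. For translation invariant classifiers, which include all thresholded Mahalanobis distances, the last entry of the minimum disappears. For the balanced risk we show that no algorithm has a margin-free bound polynomial in $d$ and $1/m$.

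## 1 Introduction

A distance threshold can be used to decide whether two patterns belong to the same class. But equality of labels is transitive, while proximity in general is not. A metric in which the two relations agree must arrange the data in a special way, and one may hope that this helps in learning.

Maurer [11] studies such metrics when they are given by a $d$-dimensional projection in a Hilbert space. He bounds the risk by the empirical error at margin $\gamma$ plus a term of order $\sqrt d/(\gamma\sqrt m)$. His theorem holds for any distribution of labelled pairs, so it makes no use of transitivity. His experiments, on the other hand, train on all the pairs in a labelled sample from one task.

Here we find the minimax risk for such samples, up to absolute constants and in an explicit range of parameters. If some projection separates the classes perfectly at a fixed threshold, the number of examples required is of order $d\min\{d,\gamma^{-2}\}$. Transitivity thus has the effect of a margin $1/\sqrt d$. We also construct examples which locate the limits of this effect. It is lost if the best projection errs on a fraction $1/d$ of the pairs, if the learner must return a threshold classifier, or if the risk is balanced.

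Several related bounds have been obtained since [11]. Verma and Branson [14] give norm-based upper bounds for Lipschitz losses, and lower bounds in terms of the ambient dimension. Jain et al. [10] treat triplet comparisons in finite dimensions, and Tatli et al. [13] give norm-based bounds for triplets in kernel spaces. The margin-free bounds of Alon et al. [1] for general embeddings grow with the cardinality of the domain. Dimension-free bounds for balls with a prescribed gap appear in [3] and [9].

Closest to our geometric assumption is the work of Bressan et al. [5] on classes whose distance from the other points exceeds a multiple of their diameter. For a known metric they bound the VC dimension by a packing number. For an unknown seminorm they obtain query bounds exponential in the ambient dimension. We know of no earlier guarantee for an unknown projection which is polynomial in $d$ and independent of both the margin and the ambient dimension.

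Section 2 defines the risk functionals and section 3 states the results. Section 4 contains the main geometric argument, which section 5 converts to upper bounds. The examples proving the lower bounds are in sections 6 and 7.

## 2 Risk functionals and equivalence constraints

Let $H$ be a real, separable, infinite dimensional Hilbert space and $\mathcal X$ its closed ball of radius $1/2$ about the origin. We write $\mathcal P_d$ for the set of $d$-dimensional orthogonal projections, and $Q_u$ for the operator $w\mapsto\langle w,u\rangle u$.

A *task* is a probability measure $\mu$ on $\mathcal X\times\{0,1,2,\dots\}$. The number of classes is not restricted. Two independent draws $(x,y)$ and $(x',y')$ give an *equivalence constraint* $(x,x',r)$, where $r=1$ if $y=y'$ and $r=-1$ otherwise. Its distribution is denoted $\rho_\mu$. For a distribution $\rho$ of constraints, a classifier $h:\mathcal X^2\to\{-1,1\}$ and a projection $P$ define
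$$R(h,\rho)=\Pr_\rho\{h(x,x')\ne r\},\qquad R_\gamma(P,c,\rho)=\Pr_\rho\left\{r\left(c^2-\|P(x-x')\|^2\right)\le\gamma\right\}.$$
Thus $R_0(P,c,\rho)$ is the risk of the threshold classifier in [11].

Let $\mathcal M(d,c,\gamma,\epsilon)$ be the set of tasks with $R_\gamma(P,c,\rho_\mu)\le\epsilon$ for some $P\in\mathcal P_d$. An algorithm, possibly randomized, maps a sample $S\sim\mu^m$ to a classifier $h_S$. The minimax risk is
$$R_m^*=\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal M(d,c,\gamma,\epsilon)}\mathbb E\,R(h_S,\rho_\mu).$$
We call $h$ *translation invariant* if $h(x,x')$ depends only on $x-x'$. This is the case whenever $h$ thresholds $\|T(x-x')\|$ for a linear operator $T$ of any rank or norm. We write $R_m^{\rm inv}$ for the minimax risk of algorithms which return translation invariant classifiers.

Finally, the *balanced* measure $\bar\rho_\mu$ of [11] is the equal mixture of $\rho_\mu$ conditioned on $r=1$ and $\rho_\mu$ conditioned on $r=-1$.

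## 3 Minimax bounds for subspace selection

Our first result involves no margin.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $d,m\ge1$ and $c\in(0,1)$ there is an algorithm such that for every task $\mu$*
$$\mathbb E\,R(h_S,\rho_\mu)\le C\left(\sqrt{d\inf_{P\in\mathcal P_d}R_0(P,c,\rho_\mu)}+\frac{d^2}{c^2m}\right).$$

The algorithm does not return a projection, and we make no claim about its computational efficiency. The next theorem shows that neither term can be improved. The symbols $\asymp$ and $\gtrsim$ hide absolute constants, and $1/0=\infty$.

**Theorem 2.** *Let $d\ge2500$, $1/d\le c\le1/10$, $0\le\gamma\le c^2/10$, $0\le\epsilon\le1$ and $m\ge1$. Then*
$$R_m^*\asymp\min\left\{1,\ \epsilon+\frac{dc^2}{\gamma^2m},\ \sqrt{d\epsilon}+\frac{d^2}{c^2m}\right\},\tag{1}$$
$$R_m^{\rm inv}\asymp\min\left\{1,\ \epsilon+\frac{dc^2}{\gamma^2m}\right\}.\tag{2}$$

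For fixed $c$, equation (2) shows that the complexity $d/\gamma^2$ in [11] is optimal for the classifiers considered there. Its upper bound uses only disjoint pairs of examples. For translation invariant classifiers, the use of all pairs therefore improves the minimax risk by at most a constant factor.

The two formulas differ most at $\gamma=\epsilon=0$. There $R_m^*$ decreases as $d^2/(c^2m)$, while $R_m^{\rm inv}$ is bounded away from zero, although a perfect threshold classifier exists.

Under $\rho_\mu$ the positive constraints of very small classes carry little weight. Balancing can make them important, and a learner must then recognize classes which it has never seen.

**Theorem 3.** *Let $d\ge2500$, $0<c\le1/10$, and let $t$ be an integer with $2\le t\le\sqrt d/4$. Suppose that*
$$1\le m\le\frac1{10}\left(\frac{\sqrt d}{2t}\right)^{t/2}.$$
*For every algorithm which receives either $m$ independent examples from $\mu$ or $m$ independent constraints from $\bar\rho_\mu$, there is a task $\mu\in\mathcal M(d,c,0,0)$ with $\mathbb E\,R(h_S,\bar\rho_\mu)\ge t^{-t}/32$.*

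Taking $t>4a/b$ and letting $d\to\infty$ excludes every bound of the form $Cd^a/m^b$, with $a,b>0$, for the balanced risk on these tasks.

## 4 The complexity of classes of small diameter

We begin with a dichotomy in Euclidean space. A class which is nearly separated from the other points at the scale of its own diameter can be detected in one of two ways. Either a radial function detects it with a gap of order $1/\sqrt d$, or a function built from linear forms detects it with a gap of order $1/d$. The second gap is smaller, but the corresponding functions will turn out to have a complexity independent of $d$.

Throughout this section
$$\kappa=10^{-5},\qquad\tau=\frac1{128d},\qquad\phi(t)=\min\{t,2\},\qquad\psi(t)=\left(\min\{\max\{t,0\},1\}\right)^2.$$
The Lipschitz constants of $\phi$ and $\psi$ are 1 and 2.

**Lemma 4.** *Let $U,U',V$ be independent, finitely supported random vectors in a $d$-dimensional Euclidean space, with $U'$ distributed as $U$. Suppose that*
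$$\Pr\{\|U-U'\|>1\}\le\kappa/d\quad\text{and}\quad\Pr\{\|U-V\|<1\}\le\kappa/d.$$
*Then there is a point $z$ in the convex hull of the support of $U$ for which one of the following holds.*

*(a) $\mathbb E\phi(\|V-z\|)-\mathbb E\phi(\|U-z\|)\ge\kappa/\sqrt d$.*

*(b) Some convex combination $F$ of functions $u\mapsto\psi(\langle w,u-z\rangle)$ with $\|w\|\le1$ satisfies*
$$\mathbb E\min\{F(U),\tau\}-\mathbb E\min\{F(V),\tau\}\ge\kappa/d.$$

*Proof.* Suppose that (a) fails at every point of the support of $U$. We first show that $U$ and $V$ concentrate near a common sphere.

Put $\Delta(u,v)=|\phi(\|u-v\|)-1|$. By the hypotheses,
$$\mathbb E\Delta(U,V)\le\mathbb E\phi(\|U-V\|)-1+2\kappa/d,$$
$$\mathbb E\Delta(U,U')\le1-\mathbb E\phi(\|U-U'\|)+2\kappa/d.$$
Adding these and averaging the negation of (a) over the distribution of $U$ gives
$$\mathbb E\Delta(U,U')+\mathbb E\Delta(U,V)\le\eta:=5\kappa/\sqrt d.$$
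Choose $a$ with $\mathbb E\Delta(a,U')+\mathbb E\Delta(a,V)\le\eta$, and let $B$ be the closed ball of radius 2 about $a$. Since $\Delta(a,\cdot)=1$ outside $B$, each of our vectors lies in $B$ with probability at least $1-\eta\ge0.99$.

Let $U_1,U_1',V_1$ be the vectors conditioned to lie in $B$, and put $D(u,v)=\|u-v\|^2-1$. On $B\times B$ we have $|D|\le15\Delta$, so that
$$\mathbb E|D(U_1,U_1')|\le16\eta,\qquad\mathbb E|D(U_1,V_1)|\le16\eta.$$
Set $z=\mathbb EU_1$ and move the origin to $z$. With $g(u)=\|u\|^2-1/2$,
$$D(u,v)=g(u)+g(v)-2\langle u,v\rangle.\tag{3}$$
Hence $\mathbb ED(U_1,U_1')=2\mathbb Eg(U_1)$, which gives $|\mathbb Eg(U_1)|\le8\eta$. Also $g(v)=\mathbb ED(U_1,v)-\mathbb Eg(U_1)$ for every $v$. It follows that $\mathbb E|g(U_1)|$ and $\mathbb E|g(V_1)|$ are at most $24\eta$.

Let $s=480\eta=0.024/\sqrt d$ and $G=\{u:|g(u)|\le s\}$. By Markov's inequality each of $U,V$ lies in $G$ with probability at least $0.95\cdot0.99>0.9$. We also have
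$$1/4\le\|u\|^2\le1\ \text{ on }G,\qquad s^2+\kappa/d<\tau/4.$$
For $u,v\in G$, equation (3) yields
$$\|u-v\|\le1\ \Rightarrow\ \langle u,v\rangle\ge-s,\qquad\|u-v\|\ge1\ \Rightarrow\ \langle u,v\rangle\le s.\tag{4}$$

Now define $F(u)=\mathbb E\,\psi(\langle1_G(U')U',u\rangle)$, which has the required form. The second implication in (4) gives $\mathbb E[1_G(V)F(V)]\le s^2+\kappa/d$. Therefore
$$\mathbb E\min\{F(V),\tau\}\le\tau/4+0.1\tau=0.35\tau.$$

To see that $F(U)$ is usually large, let $L=\{u\in G:F(u)<\tau\}$ and $p=\Pr\{U\in L\}$. The positive operator $T=\mathbb E[1_L(U)Q_U]$ has trace at least $p/4$. As in Welch's bound [15], we use the inequality $(\operatorname{tr}T)^2\le d\|T\|_{HS}^2$ for the Hilbert-Schmidt norm to get
$$8\tau p^2=\frac{p^2}{16d}\le\mathbb E\left[1_L(U)1_L(U')\langle U,U'\rangle^2\right].$$
The positive inner products contribute at most $\mathbb E[1_L(U)F(U)]\le p\tau$ to the right hand side. By the first implication in (4), the negative ones contribute at most $s^2+\kappa/d<\tau/4$. Thus $8p^2<p+1/4$, which forces $p<1/4$.

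Consequently $\mathbb E\min\{F(U),\tau\}\ge(0.9-0.25)\tau=0.65\tau$. Since $0.3\tau\ge\kappa/d$, this proves (b). □

For a class $\mathcal F$ of real functions on the unit ball of $H$ write
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),$$
where the $\sigma_i$ are independent uniform signs. Adjoining averages of members of $\mathcal F$ does not change this quantity. Composition with a fixed $L$-Lipschitz function multiplies it by at most $L$ ([4], Theorem A.6). We need the classes
$$\mathcal L=\{x\mapsto\langle w,x-a\rangle:\|w\|,\|a\|\le1\},\qquad\mathcal N=\{x\mapsto\|P(x-a)\|:P\in\mathcal P_d,\ \|a\|\le1\}.$$
They satisfy
$$\mathfrak R_n(\mathcal L)\le2/\sqrt n,\qquad\mathfrak R_n(\mathcal N)\le3\sqrt{d/n}.\tag{5}$$
The first bound follows from the Cauchy-Schwarz inequality. For the second, let $\xi$ be a standard Gaussian vector in the range of $P$. The familiar identity
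$$\|Px\|=\sqrt{\pi/2}\ \mathbb E\|\xi\|\cdot\mathbb E\left|\langle\xi/\|\xi\|,x\rangle\right|$$
then gives $\mathfrak R_n(\mathcal N)\le\sqrt{\pi d/2}\,\mathfrak R_n(\mathcal L)$.

Fix $c\in(0,1)$, a finite sequence $(x_i)$ in $\mathcal X$ and a set $A$ of indices. A projection $P$ *violates* an ordered pair $(i,j)$ with $i\in A$ if

- $j\in A$ and $\|P(x_i-x_j)\|\ge c$, or
- $j\notin A$ and $\|P(x_i-x_j)\|\le c$.

Let $v(A)$ be the smallest number of violated pairs as $P$ ranges over $\mathcal P_d$.

**Theorem 5.** *There is an absolute constant $C_0\ge1$ such that, for every finite sequence in $\mathcal X$ and every $k\ge0$, the family $\{A:v(A)\le k\}$ has VC dimension at most $C_0(d^2/c^2+\sqrt{dk})$.*

*Proof.* Restriction to a subsequence cannot increase $v$. It therefore suffices to show that any $2n$ points, with $n>(14d/(\kappa c))^2$, admit a set $A$ with $v(A)>\kappa n^2/d$.

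Let $\mathcal F_1=\{\phi(f/c):f\in\mathcal N\}$. Let $\mathcal F_2$ consist of the functions $\min\{F,\tau\}$, where $F$ is a convex combination of functions $\psi(f/c)$ with $f\in\mathcal L$. By (5),
$$\mathfrak R_n(\mathcal F_1)\le\frac{3\sqrt d}{c\sqrt n},\qquad\mathfrak R_n(\mathcal F_2)\le\frac4{c\sqrt n}.$$
Divide the indices into $n$ pairs, and form $A$ by choosing one member of each pair independently and uniformly. Put
$$Z_1=\sup_{f\in\mathcal F_1}\frac1n\Big(\sum_{i\notin A}f(x_i)-\sum_{i\in A}f(x_i)\Big),\qquad Z_2=\sup_{f\in\mathcal F_2}\frac1n\Big(\sum_{i\in A}f(x_i)-\sum_{i\notin A}f(x_i)\Big).$$
Both variables are nonnegative, since each class has a member vanishing at all the $x_i$. Also $\mathbb EZ_j\le2\mathfrak R_n(\mathcal F_j)$, so
$$\mathbb E\left[\sqrt d\,Z_1+dZ_2\right]\le\frac{14d}{c\sqrt n}<\kappa.$$
We can thus fix $A$ with $Z_1<\kappa/\sqrt d$ and $Z_2<\kappa/d$.

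Suppose that some $P$ violates at most $\kappa n^2/d$ pairs. Apply Lemma 4 in the range of $P$, with $U=Px_i/c$ for a uniform $i\in A$ and $V=Px_j/c$ for a uniform $j\notin A$. The resulting point $z$ equals $Pa/c$ for some $a\in\mathcal X$. For $w$ in the range of $P$ we have
$$\|Px/c-z\|=\|P(x-a)\|/c,\qquad\langle w,Px/c-z\rangle=\langle w,x-a\rangle/c.$$
So (a) implies $Z_1\ge\kappa/\sqrt d$ and (b) implies $Z_2\ge\kappa/d$. Both contradict the choice of $A$. □

## 5 One-inclusion classifiers

The family in Theorem 5 depends on the whole sequence of inputs. As in the theory of partial concept classes [2], it can be learned by the one-inclusion method of Haussler, Littlestone and Warmuth [8].

Regard the subsets of $[n]=\{1,\dots,n\}$ as the vertices of a cube, adjacent if they differ in one element. We use two facts about a family of VC dimension at most $t$. The subgraph which it induces has an orientation with all out-degrees at most $t$ [8]. The family has at most $\sum_{i\le t}\binom ki\le(ek/t)^t$ traces on any $k\ge t$ indices [12]. The following variant of the method adapts to the complexity of the true labelling.

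**Lemma 6.** *Suppose that to each sequence $\mathbf z$ of $n$ inputs there corresponds a function $\omega_{\mathbf z}\ge1$ on the subsets of $[n]$, such that $\{A:\omega_{\mathbf z}(A)\le t\}$ has VC dimension at most $t$ for every integer $t\ge1$. Then there is a rule which predicts a binary label from $n-1$ iid examples, with error probability at most*
$$\frac{80}n\,\mathbb E\,\omega_{\mathbf z}(A)$$
*under every distribution. Here the expectation is over $n$ iid examples, $\mathbf z$ is their sequence of inputs and $A$ is the set of positively labelled indices.*

*Proof.* Fix $\mathbf z$ and define $\ell(A)=\min_B(\omega_{\mathbf z}(B)+|A\triangle B|)$. Then $1\le\ell\le\omega_{\mathbf z}$, and $\ell$ changes by at most one along an edge.

Every member of $\{\ell\le t\}$ differs in at most $t$ elements from a member of $\{\omega_{\mathbf z}\le t\}$. If $\{\ell\le t\}$ shatters $k\ge t$ indices, it follows that $2^k\le(ek/t)^{2t}$, whence $k\le10t$. So the subgraph induced by $\{\ell\le t\}$ has an orientation $O_t$ with out-degrees at most $10t$.

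Orient each edge $\{A,B\}$ of the cube according to $O_t$, where $t$ is the least power of two with $t\ge\max\{\ell(A),\ell(B)\}$. The edges at $A$ use only values $t<2(\ell(A)+1)\le4\ell(A)$. Summing over these powers of two bounds the out-degree of $A$ by $80\ell(A)$.

To predict, insert the test input among the training inputs at a uniformly random position. The known labels determine an edge of the cube, and we predict according to its head. An error occurs exactly when this edge leaves the true labelling. The resulting sequence of examples is iid and independent of the position, so the error probability is the expected out-degree divided by $n$. □

In both applications below, $\omega_{\mathbf z}(A)$ is a function of an integer whose sublevel sets are open in $\mathbf z$. Choosing the orientations lexicographically therefore gives measurable rules.

*Proof of Theorem 1.* We may assume $m\ge2$. Put $n=\lfloor m/2\rfloor$ and $\epsilon=\inf_PR_0(P,c,\rho_\mu)$. By Theorem 5, Lemma 6 applies with
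$$\omega(A)=C_0\left(d^2/c^2+\sqrt{d\,v(A)}\right).$$
For each label $k$ use the first $n-1$ examples to obtain a predictor $h_k:\mathcal X\to\{0,1\}$ of the event $y=k$. Let $\delta_k$ be its error probability under $\mu$.

If $A=\{i:y_i=k\}$, every pair violated by $P$ is an error of the threshold classifier of $P$. Hence $\mathbb Ev(A)\le n^2\epsilon$, and Jensen's inequality gives
$$\mathbb E\delta_k\le80C_0\left(\frac{d^2}{c^2n}+\sqrt{d\epsilon}\right)\quad\text{for every }k.\tag{6}$$

It remains to combine these predictors at a cost independent of the number of classes. Among $n$ further examples find the first one with $h_k(x)=1$. *Keep* $k$ if this example exists and has label $k$, and *drop* $k$ otherwise. Set $h_S(x,x')=1$ exactly when $h_k(x)=h_k(x')=1$ for some kept $k$.

Condition on the predictors and write
$$p_k=\mu\{y=k\},\qquad a_k=\mu\{h_k=1,\ y=k\},\qquad b_k=\mu\{h_k=1,\ y\ne k\},$$
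so that $\delta_k=p_k-a_k+b_k$. Counting errors on positive and negative constraints separately,
$$R(h_S,\rho_\mu)\le\sum_k\left(p_k^2-a_k^2+a_k^21_{k\text{ dropped}}\right)+\sum_k\left(2a_kb_k+b_k^21_{k\text{ kept}}\right).$$
The terms without indicators satisfy $p_k^2-a_k^2+2a_kb_k\le2p_k\delta_k$. If $a_k+b_k=0$ the other two terms vanish. Otherwise
$$\Pr\{k\text{ kept}\}\le\frac{a_k}{a_k+b_k},\qquad\Pr\{k\text{ dropped}\}\le\frac{b_k}{a_k+b_k}+(1-a_k)^n,$$
and their expected sum is at most $a_kb_k+a_k^2(1-a_k)^n\le p_k\delta_k+p_k/n$. Altogether
$$\mathbb E\,R(h_S,\rho_\mu)\le3\sum_kp_k\,\mathbb E\delta_k+1/n,$$
and (6) completes the proof. □

*Proof of the upper bounds in Theorem 2.* In view of Theorem 1, it suffices to achieve a risk of order $\epsilon+dc^2/(\gamma^2m)$ with a translation invariant classifier, for $\gamma>0$ and $m\ge2$.

Form $n=\lfloor m/2\rfloor$ disjoint pairs of examples, with differences $z_i$ and signs $r_i$. For any assignment $\mathbf r$ of signs, let $v_\gamma(\mathbf r)$ be the minimum over $P\in\mathcal P_d$ of the number of indices with $r_i(c^2-\|Pz_i\|^2)\le\gamma$.

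Let $\chi$ equal $1$ up to $\sqrt{c^2-\gamma}$, equal $-1$ from $\sqrt{c^2+\gamma}$ on, and be linear in between. Its Lipschitz constant is at most $2c/\gamma$. If $\{v_\gamma\le k\}$ shatters $N$ indices, then by (5)
$$1-\frac{2k}N\le\mathfrak R_N(\chi\circ\mathcal N)\le\frac{6c}\gamma\sqrt{\frac dN},$$
so $N\le4k+144dc^2/\gamma^2$. Now apply Lemma 6 to the differences, with $\omega=4v_\gamma+144dc^2/\gamma^2$, and use $\mathbb Ev_\gamma\le n\epsilon$. □

## 6 Lower bounds

Our examples follow the scheme of Ehrenfeucht et al. [7], with heavy points and many light ones. The work lies in making all pairs of points consistent with one distance threshold. In this section the parameters are as in Theorem 2.

Identify $H$ with $H_0\oplus\mathbb R^d$, where $H_0=\mathbb R^d\oplus\ell_2$, and let $(e_i)$ be the standard basis of $\ell_2$. All inputs will lie in $H_0$. By a standard dilation it suffices to construct a linear map $W:H_0\to\mathbb R^d$ with $\|W\|\le1$ in place of a projection. Indeed,
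$$J(x,u)=Wx+(I-WW^*)^{1/2}u$$
satisfies $JJ^*=I$. So $P=J^*J$ belongs to $\mathcal P_d$, and $\|Px\|=\|Wx\|$ on $H_0$. We set $We_i=0$ unless otherwise stated.

For $0<\theta\le1/4$ put $\Lambda=1/(800c^2\theta^2)$, and note that $\Lambda\ge2$.

**Lemma 7.** *Let $0<\theta\le1/4$ and $\theta\ge\gamma/c^2$. Let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors, orthogonal to a unit vector $u_0$, with $\|\sum_{i=1}^NQ_{u_i}\|\le\Lambda$. Suppose that at most $\zeta N^2$ ordered pairs $i\ne j$ have $|\langle u_i,u_j\rangle|>\theta$. If $0\le\beta\le\min\{1/2,N/(2m)\}$ and $\beta^2\zeta\le\epsilon$, then $R_m^*\ge\beta/4$.*

*Proof.* Give the point $x_0=u_0/4$ the mass $1-\beta$ and the label 0. Give each point $x_i=(u_i+e_i)/4$ the mass $\beta/N$. For $A\subseteq[N]$, the task $\mu_A$ assigns to $x_i$ the label 0 if $i\in A$ and the label $i$ otherwise.

Put $\lambda=c\sqrt{1/2-\theta}$ and $\lambda'=c\sqrt{1/2+4\theta}$. Since $\lambda+\lambda'\ge c$, we have $\lambda'-\lambda\le5c\theta$. Define $Wu=4\lambda u$ on $\mathbb R^d$, and $We_i=4(\lambda'-\lambda)u_i$ for $i\in[N]\setminus A$. Then
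$$\|WW^*\|\le8c^2+400c^2\theta^2\Lambda\le1.$$
Moreover $Wx_i=\lambda u_i$ for the points with label 0, and $Wx_i=\lambda'u_i$ for the others.

Let $i\ne j$ with $|\langle u_i,u_j\rangle|\le\theta$, the index 0 being allowed. If the labels are equal, then
$$\|W(x_i-x_j)\|^2\le2\lambda^2(1+\theta)<c^2(1-\theta).$$
If they are different, then
$$\|W(x_i-x_j)\|^2\ge(\lambda^2+\lambda'^2)(1-\theta)=c^2(1+3\theta)(1-\theta)>c^2(1+\theta).$$
Pairs with $i=j$ cause no margin error. The margin error is thus at most $\beta^2\zeta$, and $\mu_A\in\mathcal M(d,c,\gamma,\epsilon)$.

Now choose $A$ uniformly. With probability $2\beta(1-\beta)\ge\beta$ the test pair consists of $x_0$ and some $x_i$ with $i\ge1$. This $x_i$ is absent from the sample with probability at least $1-m\beta/N\ge1/2$. In that case the sign of the test pair is uniform and independent of the sample. The average risk is therefore at least $\beta/4$. □

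To obtain many nearly orthogonal vectors we use the graphs of polynomials over a finite field, a well known construction (see e.g. [6]). By Bertrand's postulate there is a prime $q$ with $25\le\sqrt d/2\le q\le\sqrt d$. Index $q^2$ of the coordinates of $\mathbb R^d$ by $\mathbb F_q^2$, and let $u_0$ be the normalized indicator of these coordinates. For a polynomial $f$ over $\mathbb F_q$ define a vector supported on them by
$$u_f(a,b)=\frac{1_{f(a)=b}-1/q}{\sqrt{q-1}}.$$
These are unit vectors orthogonal to $u_0$, and
$$\langle u_f,u_g\rangle=\frac{|\{a:f(a)=g(a)\}|-1}{q-1}.\tag{7}$$

*Proof of the lower bound in (1).* Abbreviate $M=dc^2/(\gamma^2m)$. We give three examples.

For the first let $\theta=\max\{\gamma/c^2,6/(q-1)\}\le1/4$. By (7), distinct polynomials of degree at most 7 satisfy $|\langle u_f,u_g\rangle|\le\theta$. They form $q^6$ cosets of the space of polynomials of degree at most 1.

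Within one coset, two distinct vectors have inner product $-1/(q-1)$ if the linear coefficients agree, and 0 otherwise. The Gram matrix of a coset therefore has norm $q/(q-1)\le2$, and so does the sum of its operators $Q_{u_f}$. Take the union of $\lfloor\Lambda/2\rfloor$ cosets. There are enough of them, because $c\ge1/d$ and $d\le4q^2$ imply $\Lambda\le d^2q^2/28800\le q^6$. We obtain
$$N=q^2\lfloor\Lambda/2\rfloor\asymp\min\{dc^2/\gamma^2,\ d^2/c^2\}$$
vectors with $\zeta=0$. Lemma 7 gives
$$R_m^*\gtrsim\min\{1,\ M,\ d^2/(c^2m)\}.\tag{8}$$

For the second example complete $u_0$ to an orthonormal basis, and repeat each of the other $d-1$ basis vectors $\lfloor\Lambda\rfloor$ times. Use $\theta=\gamma/c^2$ or, if $\gamma=0$, any $\theta$ so small that $N\ge m$. We can take $\zeta=1/(d-1)$, so Lemma 7 gives
$$R_m^*\gtrsim\min\{1,\ M,\ \sqrt{d\epsilon}\}.\tag{9}$$

The third example has a single input and two labels, of probabilities $\epsilon/2$ and $1-\epsilon/2$. Negative constraints have probability $\epsilon(1-\epsilon/2)\le\min\{\epsilon,1/2\}$. The task belongs to $\mathcal M(d,c,\gamma,\epsilon)$, and no classifier has a risk below this probability. Hence
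$$R_m^*\ge\epsilon/2.\tag{10}$$

The minimum in (1) is at most the sum of $\epsilon$ and the minima in (8) and (9), which proves the claim. □

The next example has only three classes. It places the same possible differences at two locations, with opposite signs.

*Proof of the lower bound in (2).* Take an orthonormal basis of $\mathbb R^d$ containing vectors $u_0$ and $u_*$. Let $u_1,\dots,u_N$ run $\lfloor\Lambda\rfloor$ times through the other $d-2$ basis vectors. Use $\theta=\gamma/c^2$ or, if $\gamma=0$, any $\theta\le1/10$ so small that $N\ge m$. Put
$$z_i^s=(u_0+u_i+se_i)/4\quad(s=\pm1),\qquad b=u_*/4,\qquad\beta=\min\{1/2,N/(2m)\}.$$
For $\sigma\in\{-1,1\}^N$ consider the following task, all of whose inputs lie in $\mathcal X$.

| input | label | mass |
|---|---|---|
| $0$ | 1 | $(1-\beta)/2$ |
| $z_i^{\sigma_i}$ | 1 | $\beta/(2N)$ each |
| $b$ | 2 | $(1-\beta)/2$ |
| $b+z_i^{-\sigma_i}$ | 3 | $\beta/(2N)$ each |

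Define
$$Wu_0=4c\sqrt{8/9-4\theta^2}\,u_0,\qquad Wu_*=8cu_*,\qquad Wu_i=\tfrac43cu_i,\qquad We_i=-8c\theta\sigma_iu_i.$$
Then $WW^*$ is diagonal, with entries at most $\max\{64c^2,\ 16c^2/9+64c^2\theta^2\Lambda\}\le1$. We have
$$\|Wz_i^s\|^2=c^2\left(1-\tfrac43\theta s\sigma_i\right),\qquad\|W(z_i^s-z_j^{s'})\|^2\le2c^2\left(\tfrac13+2\theta\right)^2<0.6c^2.$$
The images of the first two rows of the table are at distance at least $2c$ from those of the last two. So the task belongs to $\mathcal M(d,c,\gamma,0)$.

Choose $\sigma$ uniformly. With probability at least $1/2$, neither input with index $i$ occurs in the sample, and then $\sigma_i$ is independent of $h_S$. Write $h_S(x,x')=g(x-x')$. On the positive pair $(z_i^{\sigma_i},0)$ and the negative pair $(b+z_i^{-\sigma_i},b)$ the expected number of errors is then
$$\frac12\sum_{s=\pm1}\left(1_{g(z_i^s)=-1}+1_{g(z_i^{-s})=1}\right)=1.$$
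Each of these pairs has probability $\beta(1-\beta)/(4N)$. Summation over $i$ gives $R_m^{\rm inv}\ge\beta/16\gtrsim\min\{1,M\}$. Together with $R_m^{\rm inv}\ge R_m^*$ and (10), this proves (2). □

## 7 Balanced constraints

The polynomial vectors have another useful property: the fraction of their pairs at the minimum distance is bounded below in terms of the degree alone. We hide the classes among these pairs.

*Proof of Theorem 3.* Take $q$, $u_0$ and $u_f$ as in section 6, now for the $q^{t+1}$ polynomials of degree at most $t\le q/2$. By (7), distinct polynomials satisfy
$$\|u_f-u_g\|^2\ge\alpha:=\frac{2(q-t)}{q-1}\ge1.$$
Equality holds exactly when $f-g$ has $t$ distinct roots, and we then call $(f,g)$ a *contact*. The fraction of ordered pairs which are contacts is
$$p=\frac{q-1}{q^{t+1}}\binom qt\ge\frac{t^{-t}}2.$$

Assign distinct basis vectors $e_f$ of $\ell_2$ to the polynomials, and put $x_f=(u_f+e_f)/4$. Let $K=8m$ and draw $K$ independent uniform contacts $(f_k,g_k)$. The task $\mu$ has $K$ equally likely classes, with class $k$ uniform on $\{x_{f_k},x_{g_k}\}$.

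Let $E$ be the event that the $2K$ polynomials are distinct. Each of them is uniformly distributed, and $100m^2\le(q/t)^t\le\binom qt$. Therefore
$$\Pr(E^c)\le\frac{2K^2}{q^{t+1}}\le\frac{1.28\,p}{q-1}\le\frac p{16}.$$

On $E$ the task belongs to $\mathcal M(d,c,0,0)$. To see this, let $k(f)$ be the class of a selected polynomial $f$. For small $\eta>0$ define $\lambda>0$ by $\lambda^2\alpha=c^2-\eta^2/2$, and set
$$Wu=4\lambda u\ \text{ on }\mathbb R^d,\qquad We_f=4\eta\,k(f)\,u_0.$$
Since $4\lambda\le0.4$, we have $\|W\|\le1$ if $\eta$ is small enough. For selected polynomials
$$\|W(x_f-x_g)\|^2=\lambda^2\|u_f-u_g\|^2+\eta^2(k(f)-k(g))^2.$$
This is at most $c^2-\eta^2/2$ within a class, and at least $c^2+\eta^2/2$ between classes.

We now average the risk over the contacts, without conditioning on $E$. In either sampling model, the class indices and the positions within the classes are independent of the contacts. Condition on these indices and positions for the training sample, on the contacts of the at most $2m=K/4$ classes involved, and on the randomness of the algorithm. This fixes $h_S$, and the other contacts remain independent and uniform. Let $s$ be the fraction of all contacts $(f,g)$ with $h_S(x_f,x_g)=1$.

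With probability at least $1/8$, a balanced test constraint consists of the two distinct points of an unseen class. It is then a uniform contact, and is misclassified with probability $1-s$.

With probability at least $1/4$, it consists of points from two different unseen classes. The two polynomials are then independent and uniform, and the constraint is misclassified with probability at least $ps$.

The average risk is thus at least $(1-s)/8+ps/4\ge p/8$. The event $E^c$ contributes at most $p/16$. Hence some task in $E$ has expected risk at least $p/16\ge t^{-t}/32$. □

We do not know whether Theorem 3 is sharp. In particular, we leave open whether every fixed balanced risk can be reached on $\mathcal M(d,c,0,0)$ from a number of balanced constraints polynomial in $d$. The theorem shows that the degree of such a polynomial would have to grow without bound as the target risk decreases.
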